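# A short proof of the Smith–Rigat bound for the variation distance between posterior densities

Claude

*Autonomous unpublished manuscript*

**Abstract** For two positive prior densities updated by the same likelihood, Smith and Rigat (2012) bounded the total variation distance between the posteriors in terms of a local and a global separation of the priors and the concentration of one posterior. This paper derives their bound, with the same constants and no further assumptions, by clearing the denominator in the definition of the separation and integrating. The proof uses no conditional densities, auxiliary lemmas or case distinctions. Two short variants give a bound under tail dominance and halve the coefficient of the local term.

**Keywords** Density ratio class · Isoseparation · Local robustness · Total variation

## 1 Introduction

A prior density is seldom more than an approximation to the beliefs it represents, so it matters how much of the approximation error reaches the posterior. DeRobertis (1978) studied density ratio neighborhoods of priors, which are preserved by Bayesian updating. Gustafson and Wasserman (1995) showed that sensitivity to perturbations measured in total variation typically grows with the sample size. Sprungk (2020) and Cvetković and Lie (2025) give local Lipschitz bounds for the map from prior to posterior. Smith and Rigat (2012) localized the separation of DeRobertis to obtain bounds which can improve as the posterior concentrates, and Smith and Daneshkhah (2008) applied these local separations to Bayesian networks.

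Following Smith and Rigat, call the prior $f_0$ employed in an analysis the *functioning* prior, and the prior $g_0$ which it approximates the *genuine* prior. Write $f_n,g_n$ for their posterior densities after $n$ observations and $F_n,G_n$ for the corresponding probability measures. The main result of Smith and Rigat (2012), their Theorem 2, bounds the total variation distance (TVD)

$$
d_V(f_n,g_n)=\int_\Theta |f_n(\theta)-g_n(\theta)|\,\mathrm d\theta
$$

using the separation of the priors on a set $A$, their separation on the whole parameter space $\Theta$, and the probability $F_n(A)$. It is essential that the bound does not involve $G_n$, which the analyst does not know. Their proof, the only earlier one we know, conditions both posteriors on $A$, compares the conditional densities, and then corrects for the difference between the normalizing constants $F_n(A)$ and $G_n(A)$.

In this paper we avoid conditioning by integrating $f_n(\theta)g_n(\phi)-f_n(\phi)g_n(\theta)$ over pairs of parameter values. The use of pairs is not new. This function is the exterior product of the two densities, a tool used for filter stability by Atar and Zeitouni (1997a). Ratios of its two terms control the TVD in the proofs of the Bernstein–von Mises theorem by van der Vaart (1998, Sect. 10.2), Kleijn and van der Vaart (2012) and Avella Medina et al. (2021), where the tails of both distributions are estimated separately. Our contribution is to observe that the symmetry of its modulus allows the whole tail to be charged to $F_n$, so that the Smith–Rigat bound follows at once.

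Section 2 fixes the assumptions and notation. Section 3 contains the theorem and its entire proof. Section 4 gives two variants, on which that proof does not depend, and Sect. 5 compares the argument with the original one.

## 2 Density ratio separations and Bayesian updating

Throughout, $f_0$ and $g_0$ are probability densities with respect to a $\sigma$-finite measure on $\Theta$. They are strictly positive and finite on $\Theta$, so that the ratios below are defined. The likelihood $p(\mathbf x_n|\theta)$ is any finite, non-negative measurable function of $\theta$ for which the predictive densities

$$
p_{f_0}(\mathbf x_n)=\int_\Theta p(\mathbf x_n|\theta)f_0(\theta)\,\mathrm d\theta,
\qquad
p_{g_0}(\mathbf x_n)=\int_\Theta p(\mathbf x_n|\theta)g_0(\theta)\,\mathrm d\theta
$$

are positive and finite. The posterior densities are then

$$
f_n(\theta)=\frac{p(\mathbf x_n|\theta)f_0(\theta)}{p_{f_0}(\mathbf x_n)},
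\qquad
g_n(\theta)=\frac{p(\mathbf x_n|\theta)g_0(\theta)}{p_{g_0}(\mathbf x_n)}. \tag{1}
$$

No continuity is needed. The likelihood may vanish on part of $\Theta$, and it need not describe how the data were generated.

**Definition 1** The density ratio separation of the priors on $S\subseteq\Theta$ is

$$
d_S^R(f_0,g_0)=\sup_{\theta,\phi\in S}\left|\frac{f_0(\phi)g_0(\theta)}{f_0(\theta)g_0(\phi)}-1\right|. \tag{2}
$$

This is Eq. (4) of Smith and Rigat (2012), the form used in their proof. They also give a form in terms of probabilities of sets, which is covered in the Appendix. We abbreviate (2) to $d_S$ and allow the value $\infty$, with the conventions $d_\emptyset=0$ and $0\cdot\infty=0$.

## 3 Variation distance and pairs of parameter values

**Theorem 1** (Smith and Rigat 2012, Theorem 2) *Under the assumptions of Sect. 2, for every $n\ge1$ and every measurable $A_n\subseteq\Theta$,*

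$$
d_V(f_n,g_n)\le F_n(A_n)\,d^R_{A_n}(f_0,g_0)+2\{1-F_n(A_n)\}\,d^R_\Theta(f_0,g_0). \tag{3}
$$

*Proof* Write $A=A_n$ and $\Delta_n(\theta,\phi)=f_n(\theta)g_n(\phi)-f_n(\phi)g_n(\theta)$. For any $S\subseteq\Theta$,

$$
|\Delta_n(\theta,\phi)|\le d_S\,f_n(\theta)g_n(\phi)\qquad\text{for }\theta,\phi\in S. \tag{4}
$$

Indeed, for $n=0$ this is (2) with the denominator cleared, and the update (1) multiplies both sides by the same non-negative number.

Now $\int_\Theta\Delta_n(\theta,\phi)\,\mathrm d\phi=f_n(\theta)-g_n(\theta)$. Also $|\Delta_n|$ is symmetric, and every pair outside $A\times A$ lies in $A^c\times\Theta$ or in its mirror image $\Theta\times A^c$. Hence, by (4) with $S=A$ and with $S=\Theta$,

$$
\begin{aligned}
d_V(f_n,g_n)\le\iint_{\Theta\times\Theta}|\Delta_n|
&\le\iint_{A\times A}|\Delta_n|+2\iint_{A^c\times\Theta}|\Delta_n|\\
&\le d_A\,F_n(A)G_n(A)+2\,d_\Theta\,F_n(A^c).
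\end{aligned}\tag{5}
$$

Since $G_n(A)\le1$, this proves (3). □

The robustness conclusion follows directly. If $\log(f_0/g_0)$ varies by at most $\omega_n$ over $A_n$, then (2) gives $d_{A_n}\le e^{\omega_n}-1$. The posterior TVD therefore tends to zero whenever $d_\Theta<\infty$, $\omega_n\to0$ and $F_n(A_n)\to1$.

## 4 Two variants of the bound

The assumptions of Sect. 2 remain in force, and $A$ is any measurable subset of $\Theta$.

### 4.1 Tail dominance

Priors with different tails often have $d_\Theta=\infty$. For this case Smith and Rigat assume instead that the ratios of the priors and of the predictive densities are bounded on one side. Only the last step of (5) has to change.

**Corollary 1** *If $g_0\le\Lambda f_0$ on $\Theta$ and $p_{f_0}(\mathbf x_n)\le k\,p_{g_0}(\mathbf x_n)$, then*

$$
d_V(f_n,g_n)\le F_n(A)\,d_A+2k\Lambda\{1-F_n(A)\}. \tag{6}
$$

*Proof* By (1), $g_n\le k\Lambda f_n$. Thus $\Delta_n(\theta,\phi)$ is the difference of two numbers lying between $0$ and $k\Lambda f_n(\theta)f_n(\phi)$, and the integral over $A^c\times\Theta$ in (5) is at most $k\Lambda F_n(A^c)$. □

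Corollary 1 of Smith and Rigat (2012) leads to (6) with $1+k\Lambda$ in place of $k\Lambda$.

### 4.2 Best constants

The first inequality in (5) becomes an identity if $\Delta_n$ is integrated over a suitable rectangle and the result is doubled. This improves the local term.

**Theorem 2** *Under the assumptions of Sect. 2,*

$$
d_V(f_n,g_n)\le\tfrac12F_n(A)^2\,d_A+2\{1-F_n(A)\}\,d_\Theta. \tag{7}
$$

*Proof* Let $B=\{\theta:f_n(\theta)>g_n(\theta)\}$. Then

$$
\tfrac12d_V(f_n,g_n)=F_n(B)-G_n(B)=F_n(B)G_n(B^c)-F_n(B^c)G_n(B)=\iint_{B\times B^c}\Delta_n .
$$

If $\theta,\phi\in S$ and $\theta\in B$, then (4) with its arguments exchanged gives

$$
|\Delta_n(\theta,\phi)|\le d_S\,g_n(\theta)f_n(\phi)\le d_S\,f_n(\theta)f_n(\phi).
$$

Cover $B\times B^c$ by the rectangles $(B\cap A)\times(B^c\cap A)$, $(B\setminus A)\times B^c$ and $B\times(B^c\setminus A)$. Taking $S=A$ on the first and $S=\Theta$ on the other two, we obtain

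$$
\begin{aligned}
\tfrac12d_V(f_n,g_n)&\le d_A\,F_n(B\cap A)F_n(B^c\cap A)+d_\Theta\{F_n(B\setminus A)+F_n(B^c\setminus A)\}\\
&\le\tfrac14\,d_A\,F_n(A)^2+d_\Theta\,F_n(A^c),
\end{aligned}
$$

where the last step uses $ab\le(a+b)^2/4$. □

The next example shows that neither of the numerical constants $\tfrac12$ and $2$ in (7) can be lowered.

*Example 1* Let $\Theta=I\cup J$, where $I=(0,1)$ and $J=(2,3)$, and fix $\delta>0$ and $0<\varepsilon<1$. Take $f_0$ uniform, and $g_0$ proportional to $1$ on $I$ and to $1+\delta$ on $J$, so that $d_I=0$ and $d_\Theta=\delta$. Let the likelihood equal $1-\varepsilon$ on $I$ and $\varepsilon$ on $J$. Then $F_n(J)=\varepsilon$ and $G_n(J)=\varepsilon(1+\delta)/(1+\varepsilon\delta)$, which gives

$$
d_V(f_n,g_n)=\frac{2\varepsilon(1-\varepsilon)\delta}{1+\varepsilon\delta}.
$$

For $A=I$ the right side of (7) is $2\varepsilon\delta$, and the ratio of the two sides tends to one as $\varepsilon\to0$. For $A=\Theta$ and $\varepsilon=\tfrac12$ the two sides are $\delta/(2+\delta)$ and $\delta/2$, whose ratio tends to one as $\delta\to0$.

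More is known in the purely global case $A=\Theta$. The quantity $H=\log(1+d_\Theta)$ is Hilbert's projective distance, which was compared with the TVD by Atar and Zeitouni (1997b, Lemma 1). Cohen and Fausti (2023) prove the sharp bound $d_V\le2\tanh(H/4)$, which already yields the constant $\tfrac12$ in that case.

## 5 Discussion

The original proof of Theorem 1 introduces the two posteriors conditioned on $A_n$ and their relative error. It bounds this error by the separation of the conditional densities, uses the invariance of the separation under conditioning, and passes to the priors by isoseparation, the invariance of the separation under updating. It must then transfer the discrepancy $|F_n(A_n)-G_n(A_n)|$ to the complement of $A_n$, where a second chain of estimates is needed. These steps occupy Eqs. (6), (15), (16), (18) and (19) and part of Sect. 3.2 of Smith and Rigat (2012).

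Of these ingredients only isoseparation remains here, and the form we need is proved in the sentence following (4). Since (4) involves no division, zeros of the likelihood and sets of posterior probability zero need no separate treatment. The remaining tools are the triangle inequality and Tonelli's theorem.

The proof also accounts for the shape of the bound. The separation is a supremum over pairs of points. Pairs inside $A_n$ contribute the local term, and all other pairs contribute the global term. The factor $2$ arises because either member of a pair can lie outside $A_n$.

## 6 Appendix

Definition 1 of Smith and Rigat (2012) writes the separation on a measurable set $S$ as

$$
c_S=\sup_{B_1,B_2\subseteq S}\left|\frac{F_0(B_2)G_0(B_1)}{F_0(B_1)G_0(B_2)}-1\right|,
$$

where $B_1,B_2$ have positive measure. They identify this with (2) for continuous densities. For an irregular $S$ it can be smaller than $d_S$, since it ignores null sets. All three bounds (3), (6) and (7) nevertheless hold with $c_S$ in place of $d_S$.

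To see this, note that (4) is used only under integral signs. It therefore suffices to verify (4) for $n=0$ almost everywhere on $S\times S$, with the constant $c_S$, which we may suppose finite. By the definition of $c_S$, the two integrable functions $c_Sf_0(\theta)g_0(\phi)\pm\Delta_0(\theta,\phi)$ have non-negative integrals over every measurable rectangle in $S\times S$. This property extends to finite disjoint unions of rectangles and then, by the monotone class theorem, to all measurable subsets of $S\times S$. Both functions are thus non-negative almost everywhere on $S\times S$, as required.
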